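\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\SU}{\mathcal{SU}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\PU}{\mathcal{PU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SWAP}{SWAP}

\title[Solovay--Kitaev approximation with exponent $1+o(1)$]{Solovay--Kitaev approximation with exponent $1+o(1)$\\for universal gate sets on sufficiently many qubits}
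\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the exponent in the Solovay--Kitaev theorem can be taken arbitrarily close to one for every finite, inverse-closed, universal set of one- and two-qubit gates, once the number of qubits exceeds an absolute constant. The circuits use neither ancillas nor measurements, approximate in operator norm, and are found in polynomial time. The gates may have transcendental entries, and no particular gate has to be available exactly. The best bound previously known in this generality was any exponent above $1.44042\ldots$, and no exponent below one is possible. As a consequence, we determine the optimal power of the circuit depth in the approximation of Sobolev functions of quantum states and quantum unitary operations.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum computer has finitely many elementary gates, whereas its states and operations form continuous manifolds. The cost of passing from one to the other is measured by the radius $\varepsilon_n(L)$ with which the $n$-qubit circuits of length $L$ cover $\SU(2^n)$. The Solovay--Kitaev theorem \cite{kitaev97} states that $O(\log(1/\varepsilon)^c)$ gates suffice for accuracy $\varepsilon$, that is, $\varepsilon_n(L) \lesssim \exp(-aL^{1/c})$, and that the circuit can be found efficiently. Counting circuits shows that $c \geq 1$. The same exponent governs function approximation: Schmocker \cite{schmocker26} bounds the error for Sobolev functions of states and unitaries by a spectral term plus a multiple of $\varepsilon_n(L)$, so that $c$ determines the depth needed for a given accuracy.

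For general inverse-closed gate sets, one can take $c \approx 3.97$ \cite{dawson06} or any $c>3$ \cite{ksv02}. Kuperberg \cite{kuperberg23} obtained every $c > \log_\varphi(2) = 1.44042\ldots$, where $\varphi$ is the golden ratio, from the commutator words of Elkasapy \cite{elkasapy16}. Yehuda \cite{yehuda26} lowered this threshold for a single qubit. The value $c=1$ is known under arithmetic assumptions. If the gates have algebraic entries, circuits of logarithmic length exist by the spectral gap theorem of Bourgain and Gamburd \cite{bourgain12}, combined with \cite{harrow02}, but this argument gives no efficient way of finding them. For special gate sets such as Clifford$+T$, number theory provides an algorithm \cite{ross16}. Without arithmetic assumptions, the spectral gap is conjectural (see, e.g., \cite{pikhurko26}).

In this article, we close the gap between $1$ and $1.44042\ldots$ for multi-qubit circuits. There is an absolute constant $n_0$ such that, for every finite, inverse-closed, universal set of one- and two-qubit gates, every $n \geq n_0$, and \emph{every} $c>1$, we have
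\begin{equation}
\label{eq:intro}
\exp(-bL) \lesssim \varepsilon_n(L) \lesssim \exp\big(-aL^{1/c}\big)
\end{equation}
for some $a,b>0$. More precisely, every circuit of $M$ arbitrary two-qubit gates on $n \geq n_0$ qubits can be compiled in polynomial time into
\[
O\big(M \log(M/\varepsilon)^c\big)
\]
gates on the same $n$ qubits, with a constant that does not depend on $n$ (Theorem~\ref{thm:main}). Gates may act on any pair of qubits, or only on neighbors if $\SWAP$ is one of them. For $n<n_0$, the same bound holds after borrowing $n_0-n$ qubits in an arbitrary unknown state.

The difficulty is that a generic gate set provides no exact relations from which high-order cancellations could be built. We use instead that relabeling the qubits is an exact symmetry of circuits. The gate $\SWAP$ is a reflection of rank one, and so is each of its conjugates on two qubits. By the Schmidt decomposition, such a reflection conserves the number of ones in suitable local bases. On the sector with a single one, we then find an exact copy of Grover's $\pi/3$ iteration \cite{grover05}, which triples both the length and the number of correct digits. This extends to sectors with up to three ones, and yields almost optimal circuits that work whenever a bounded auxiliary register is in one particular state, called a catalyst.

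It remains to remove the catalyst. By combining many auxiliary registers, we control all unitaries on a subspace of at least two thirds of the full dimension. On its complement, with projection $P$, we have only coarse control. However, if a circuit $F$ satisfies $\Vert PFP \Vert = \eta$, we can choose a controlled circuit $w$ such that $\Vert PFwFP \Vert$ is essentially at most $\eta^2$, whatever $w$ does on the complement. This doubles both the length and the number of correct digits. Iterating moves the uncontrolled subspace into the controlled one without loss in the exponent.

Several ingredients are due to others. Lemma~\ref{lem:zigzag} is a version of Kuperberg's zigzag argument \cite{kuperberg23}. Iterations of Grover's type were used by Reichardt \cite{reichardt12} for Fibonacci anyons, where the required root of unity is part of the gate set. Our density proofs follow the pattern of \cite{kempe01,aharonov11}, and the use of commutators to intersect conditions goes back to Barrington \cite{barrington89}.

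Our value $n_0<2^{41}$ has not been optimized, and the result is asymptotic rather than practical. We do not obtain the endpoint $c=1$, nor the ancilla-free statement for small $n$. We also do not treat gate sets without inverses, for which we refer to \cite{bouland26}.

\subsection{Outline}

Section~\ref{sec:words} contains general tools for word approximation on compact groups. In Section~\ref{sec:charge}, we construct the conserved charge and the circuits with a catalyst. In Section~\ref{sec:sk}, we remove the catalyst and prove the main theorem. Section~\ref{sec:rate} gives the resulting rates for Sobolev functions.

\subsection{Notation}

All Hilbert spaces are finite-dimensional, $\Vert \cdot \Vert$ is the vector or operator norm, and $I$ is the identity. We write $a \lesssim b$ or $a=O(b)$ if $\vert a \vert \leq Cb$, and $a \asymp b$ if $a \lesssim b \lesssim a$. An exponent $c>1$ is fixed throughout. Constants may depend on $c$ and on the gate set, but not on the precision parameter $N \geq 1$ or on the target.

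For unitaries, we set $[g,h] := ghg^{-1}h^{-1}$, so that $\Vert [g,h]-I \Vert = \Vert gh-hg \Vert$. On Lie algebras, $[\cdot,\cdot]$ is the Lie bracket. A \emph{simple group} is a compact connected group of unitary matrices with simple Lie algebra. For a real or complex subspace $E$, the groups $\SO(E)$ and $\SU(E)$ act as the identity on $E^\perp$. Real operators are extended complex-linearly. The state space of a set $S$ of qubits is denoted by $\cH_S$, and operators on $\cH_S$ act as the identity on all other qubits.

\section{Word approximation on compact groups}
\label{sec:words}

In this section, we collect the facts about compact groups that are used repeatedly below.

\subsection{Generation of compact groups}

The first two lemmas are standard.

\begin{lemma}
\label{lem:gen}
Let $G$ be a simple group with Lie algebra $\mathfrak{g}$. Then, the following hold true.
\begin{enumerate}
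\item There exists $C_0 \in \mathbb{N}$ such that, for all $X,Y \in \mathfrak{g}$ with $\Vert Y \Vert \leq \Vert X \Vert$, we have $Y = \sum_{l=1}^{C_0} \pm \Ad(u_l)X$ for suitable signs and $u_l \in G$.
\item There exist $C_0 \in \mathbb{N}$ and a non-empty open set $\mathcal{O} \subseteq G$ such that, for every $h \in \mathcal{O}$, each element of $G$ is a product of $C_0$ conjugates of $h^{\pm 1}$.
\item For every $X \in \mathfrak{g} \setminus \{0\}$, there exist $u_1,\ldots,u_{C_0} \in G$ and $\kappa>0$ such that, whenever $u_l' \in G$ satisfy $\Vert u_l'-u_l \Vert \leq \kappa$, each element of $G$ equals $\prod_l u_l' e^{t_lX} (u_l')^{-1}$ for some $t_l \in \mathbb{R}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two facts. If a smooth map is a submersion at some point, then the images of all $C^1$-close maps contain a common ball. Moreover, every neighborhood of $I$ in $G$ has a power equal to $G$.

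For (i), let $\Vert X \Vert = 1$ and $k := \dim(G)$. The spaces $\Ad(u)[\mathfrak{g},X]$, $u \in G$, span a non-zero ideal and hence $\mathfrak{g}$. Thus, $\Phi_X(u_1,\ldots,u_k) := \sum_l \Ad(u_l)X$ is a submersion at some point, and the differences of its values cover a ball around $0$. By compactness of the unit sphere, the radius can be chosen independently of $X$. A bounded sum of such balls contains the unit ball.

For (ii), the map $t^{-1}\log\big(\prod_l u_l e^{tX} u_l^{-1}\big)$ converges to $\Phi_X$ in $C^1$ as $t \to 0$. Fix a small $t>0$. For all $h$ near $e^{tX}$, the products of $k$ conjugates of $h$ then cover a common ball, so their quotients cover a common neighborhood of $I$.

For (iii), choose $u_1,\ldots,u_k$ such that the $\Ad(u_l)X$ form a basis of $\mathfrak{g}$. The product is a submersion at $t=0$, and it suffices to repeat this list sufficiently often.
\end{proof}

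\begin{lemma}
\label{lem:merge}
If $E,F$ are real subspaces with $E \cap F \neq \{0\}$, then $\so(E)$ and $\so(F)$ generate $\so(E+F)$. For complex subspaces, the same holds with $\su$ in place of $\so$.
\end{lemma}
\begin{proof}
Fix a unit vector $u \in E \cap F$. The generated algebra contains $xu^*-ux^*$ for all $x \perp u$ in $E$ or in $F$, and hence for all $x \perp u$ in $E+F$. These matrices and their brackets span $\so(E+F)$ or $\su(E+F)$, respectively.
\end{proof}

\subsection{Efficient approximation in products}

Let $\Gamma$ be a group of unitaries with a finite symmetric generating set and word length $\vert \cdot \vert$. Let $\cH$ be a subspace, not necessarily $\Gamma$-invariant, and let $G$ be a compact group of unitaries of $\cH$. For $C,N \geq 1$, we define
\[
\cR(C,N) := \left\{ g \in G : \text{there is } w \in \Gamma \text{ with } \vert w \vert \leq CN^c \text{ and } \Vert (w-g)\vert_\cH \Vert \leq Ce^{-N} \right\}.
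\]
The identities $w^{-1}-g^{-1} = w^{-1}(g-w)g^{-1}$ and $ww'-gg' = w(w'-g')+(w-g)g'$ on $\cH$ give
\begin{equation}
\label{eq:closed}
\cR(C,N)^{-1} = \cR(C,N), \qquad \cR(C,N)\,\cR(C',N) \subseteq \cR(C+C',N).
\end{equation}

\begin{definition}
The group $G$ is \emph{efficient on $\cH$} if there exists $C$ with $\cR(C,N)=G$ for all $N$. Moreover, $G_*$ denotes the set of all $g \in G$ such that, for every $\kappa>0$, there exists $C$ with $\operatorname{dist}(g,\cR(C,N)) \leq \kappa$ for all $N$.
\end{definition}

By \eqref{eq:closed}, the set $G_*$ is a closed subgroup of $G$. If $G_*=G$, then compactness allows us to choose $C$ independently of $g$. Note also that the error $Ce^{-N}$ can be reduced to $e^{-N}$ or $e^{-2N}$ at the cost of a constant factor in the length.

The next lemma shows that factors which can be controlled one at a time can be controlled simultaneously.

\begin{lemma}
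\label{lem:product}
Let $G = \prod_i G_i$ be a finite product of simple groups acting on orthogonal summands of $\cH$, and assume that $G_*=G$. Let $\mathcal{I}$ be a set of indices. Suppose that for each $i \in \mathcal{I}$ there exist $X_i \neq 0$ and $C$ such that the projection of $\cR(C,N)$ to $G_i$ contains $e^{\mathbb{R}X_i}$ for all $N$. Then, for every $\kappa>0$, there exists $C$ such that, for all $g \in G$ and all $N$, some $x \in \cR(C,N)$ satisfies
\[
x_i = g_i \quad \text{for } i \in \mathcal{I}, \qquad \Vert x_i-g_i \Vert \leq \kappa \quad \text{for } i \notin \mathcal{I}.
\]
\end{lemma}
\begin{proof}
We write $\cR$ for $\cR(C,N)$, where $C$ is enlarged finitely many times, independently of $g$ and $N$. By Lemma~\ref{lem:gen}(iii), $G_*=G$, and \eqref{eq:closed}, the set $\cR$ projects onto $G_i$ for every $i \in \mathcal{I}$.

We argue by induction on $\vert \mathcal{I} \vert$, the empty case being the assumption $G_*=G$. Fix $i \in \mathcal{I}$, put $\mathcal{I}' := \mathcal{I} \setminus \{i\}$, and take $\mathcal{O} \subseteq G_i$ and $C_0$ from Lemma~\ref{lem:gen}(ii). By the induction hypothesis, there exist $y,h \in \cR$ such that $h_i \in \mathcal{O}$ and
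\[
y_j = g_j, \ \ h_j = I \quad (j \in \mathcal{I}'), \qquad \Vert y_j-g_j \Vert, \ \Vert h_j-I \Vert \leq \frac{\kappa}{C_0+1} \quad (j \notin \mathcal{I}).
\]
Write $y_i^{-1}g_i = \prod_{l=1}^{C_0} u_l h_i^{\pm 1} u_l^{-1}$ and lift each $u_l \in G_i$ to some $\widetilde{u}_l \in \cR$. Then, the element $x := y \prod_l \widetilde{u}_l h^{\pm 1} \widetilde{u}_l^{-1}$ has the required properties.
\end{proof}

\subsection{From small words to arbitrary targets}

The following lemma adapts \cite[Section~4.2]{kuperberg23}. We include a proof because our small words are given only on a sparse set of scales.

\begin{lemma}
\label{lem:zigzag}
Suppose that $\Gamma$ preserves $\cH$ and acts on it as a dense subgroup of a simple group $G$. Let $s_j \in \Gamma$ be words for which the numbers $N_j := -\log \Vert (s_j-I)\vert_\cH \Vert$ are finite and satisfy
\[
N_j \to \infty, \qquad N_{j+1} = O(N_j), \qquad \vert s_j \vert = O(N_j^c).
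\]
Then, $G$ is efficient on $\cH$.
\end{lemma}
\begin{proof}
All operators are restricted to $\cH$. Let $C_0$ be as in Lemma~\ref{lem:gen}(i). Since $c>1$, we can fix $b \in (0,1/5)$ with
\begin{equation}
\label{eq:b}
(1-b)^c + 2C_0(3b)^c < 1.
\end{equation}
We first construct, for every large $N$, a word $s$ with
\begin{equation}
\label{eq:window}
\vert s \vert = O(N^c), \qquad e^{-(1-b)N} \leq \Vert s-I \Vert \leq e^{-(1-2b)N}.
\end{equation}
For unit vectors $X,Y \in \mathfrak{g}$, simplicity gives some $h \in G$ with $[X,\Ad(h)Y] \neq 0$. By compactness and density, $h$ can be taken from a fixed finite set of words, with a uniform lower bound on the norm of the bracket. Hence, for all $s,t \in G$ close to $I$, some $h$ in this set satisfies
\begin{equation}
\label{eq:comm}
\Vert [s,hth^{-1}]-I \Vert \asymp \Vert s-I \Vert \, \Vert t-I \Vert.
\end{equation}
There is $\theta \in (0,1)$ such that every interval $[\theta R,R]$ with $R$ large contains some $N_j$. Starting from $R=(1-3b/2)N$, we repeatedly subtract such an $N_j$ until the remainder is at most $bN/4$. This takes a bounded number of steps. Combining the corresponding words by \eqref{eq:comm} gives \eqref{eq:window}.

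Now, let $\ell(N)$ be the least length for which the words are $e^{-N}$-dense in $G$. Given $g \in G$, choose $w$ with $\vert w \vert \leq \ell((1-b)N)$ and $\Vert w^{-1}g-I \Vert \leq e^{-(1-b)N}$. Lemma~\ref{lem:gen}(i), applied to the logarithms of $s$ and $w^{-1}g$, yields
\[
w^{-1}g = \prod_{l=1}^{C_0} u_l s^{\pm 1} u_l^{-1} + O\big(\Vert s-I \Vert^2\big).
\]
Replacing each $u_l$ by a word at distance at most $e^{-3bN}$ changes the product by $O(e^{-3bN}\Vert s-I \Vert)$. Both errors are $O(e^{-(1+b)N})$. Thus, for all large $N$,
\[
\ell(N) \leq \ell((1-b)N) + 2C_0\,\ell(3bN) + O(N^c),
\]
and \eqref{eq:b} implies $\ell(N) = O(N^c)$ by induction.
\end{proof}

\section{Quantum gates and a conserved charge}
\label{sec:charge}

In this section, we find an exact conservation law among the circuits over an arbitrary gate set. We use it to construct short circuits in the presence of a catalyst.

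\subsection{Gates and circuits}

\begin{definition}
\label{def:gates}
A \emph{universal gate set} is a finite set $\mathbb{A} = \mathbb{A}^{-1} \subseteq \SU(4)$ that generates a dense subgroup. A \emph{circuit over $\mathbb{A}$} of length $L$ is a product of $L$ elements of $\mathbb{A}$, each applied to an ordered pair of distinct qubits.
\end{definition}

Up to global phases, this covers every finite inverse-closed set of one- and two-qubit gates whose two-qubit circuits are dense in $\PU(4)$. Indeed, we tensor the one-qubit gates with the identity, include both orders of the qubits, and normalize the determinants. For $n \geq 2$, every element of $\SU(2^n)$ is a product of a bounded number, depending on $n$, of gates from $\SU(4)$ (see \cite{barenco95}). In particular, the circuits over $\mathbb{A}$ are dense in $\SU(2^n)$.

We fix $\mathbb{A}$. Until the proof of Theorem~\ref{thm:main}, we also allow $\SWAP$ gates, which have determinant one on three or more qubits. They will be eliminated there.

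\subsection{Charge sectors}

We have $\SWAP = I-2\psi\psi^*$, where $\psi$ is the singlet state. Hence, for every two-qubit circuit $V$, the circuit $r := V \SWAP V^{-1}$ is the reflection in $v := V\psi$. By the Schmidt decomposition, there are orthonormal bases $\vert 0 \rangle_A, \vert 1 \rangle_A$ and $\vert 0 \rangle_B, \vert 1 \rangle_B$ of $\mathbb{C}^2$ such that
\begin{equation}
\label{eq:r}
r = I-2vv^*, \qquad v = \alpha \vert 1 \rangle_A \vert 0 \rangle_B + \beta \vert 0 \rangle_A \vert 1 \rangle_B, \qquad \beta = \sqrt{1-\alpha^2}.
\end{equation}
By universality, we can choose $V$ so that $\alpha$ lies in any prescribed open subinterval of $(0,1/\sqrt{2})$.

A \emph{system} is a finite set $S$ of qubits, called sites, each of which is assigned the type $A$ or $B$. Using on each site the basis of its type, we identify the strings $x \in \{0,1\}^S$ with an orthonormal basis of $\cH_S$. The \emph{charge} $\vert x \vert$ is the number of ones in $x$, and $\vert x \vert_A$ counts the ones on sites of type $A$. The \emph{sector} $p$ is the real span of the strings of charge $p$. It contains
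\[
z_p(S) := \sum_{\vert x \vert = p} (-\beta/\alpha)^{\vert x \vert_A} \vert x \rangle,
\]
and we denote by $V_p(S)$ the orthogonal complement of $z_p(S)$ in this sector. Thus, $V_p(S)$ has dimension $\binom{\vert S \vert}{p}-1$. Fixing the entries outside a subset $S' \subseteq S$ turns $z_p(S)$ into a multiple of some $z_{p'}(S')$. Hence,
\begin{equation}
\label{eq:slice}
\vert y \rangle \otimes V_p(S') \subseteq V_{p+\vert y \vert}(S) \qquad \text{for all } y \in \{0,1\}^{S \setminus S'}.
\end{equation}

Consider the gates $r$ on all pairs consisting of an $A$-site and a $B$-site, together with the gates $\SWAP$ on all pairs of equal type. They are real involutions, preserve every sector, and fix every $z_p(S)$. On $V_p(S)$, each has the eigenvalue $-1$ with the same multiplicity $\binom{\vert S \vert-2}{p-1}$. Therefore, the group $\Gamma_S$ of their products of even length satisfies
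\[
\Gamma_S \subseteq G_S := \prod_{p=1}^{\vert S \vert-1} \SO(V_p(S)).
\]
We need three particular systems. Let $S_1$ consist of six $A$-sites and four $B$-sites. For $q=1,2$, let $S_{q+1}$ be the union of two copies of $S_q$ that share exactly one site. Thus, $\vert S_1 \vert = 10$, $\vert S_2 \vert = 19$, and $\vert S_3 \vert = 37$. For these systems, all factors of $G_S$ are simple.

\begin{lemma}
\label{lem:dense}
There is a non-empty open interval of values $\alpha \in (0,1/\sqrt{2})$ for which $\Gamma_S$ is dense in $G_S$ for all $S \in \{S_1,S_2,S_3\}$.
\end{lemma}
\begin{proof}
The functions $\pi$, $\arccos(t)$, and $\arccos(1-t)$ are analytic and linearly independent on $(0,1)$. Hence, we can choose $\alpha \in (0,1/\sqrt{2})$ such that $\pi$, $\arccos(\alpha^2)$, and $\arccos(\beta^2)$ are rationally independent. For this $\alpha$, we prove density for every system that contains both types and has $k := \vert S \vert \geq 3$ sites, by induction on $k$.

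For $k=3$, there are two gates $r$, and both act as reflections on the planes $V_1(S)$ and $V_2(S)$. Their unit normals have inner product $\alpha^2$ on one plane and $\beta^2$ on the other. Their product therefore rotates the planes by $2\arccos(\alpha^2)$ and $2\arccos(\beta^2)$, and it generates a dense subgroup of the torus $G_S$.

Let $k \geq 4$, and let $\mathfrak{h}$ be the Lie algebra of the closure of $\Gamma_S$. Call a site $i$ \emph{removable} if $S \setminus \{i\}$ still contains both types. There are at least three removable sites. For each of them, the induction hypothesis shows that $\mathfrak{h}$ contains $\so(V_j(S \setminus \{i\}))$, tensored with the identity on $i$, for $1 \leq j \leq k-2$. This algebra acts only on the sectors $j$ and $j+1$ of $S$. Consequently, the projection of $\mathfrak{h}$ to the sector $p$ contains $\so(E_i)$ and $\so(F_i)$, where
\[
E_i := \vert 0 \rangle_i \otimes V_p(S \setminus \{i\}), \qquad F_i := \vert 1 \rangle_i \otimes V_{p-1}(S \setminus \{i\}).
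\]
These spaces span $V_p(S)$. Indeed, let $\xi$ in the sector $p$ be orthogonal to all of them. Then the ratio of the coefficients of $\xi$ and $z_p(S)$ at a string is unchanged when two entries are exchanged, because any two sites avoid some removable site. Hence, $\xi$ is a multiple of $z_p(S)$.

By \eqref{eq:slice}, for distinct removable sites $i,j$, we have $E_i \cap F_j \neq \{0\}$ if $2 \leq p \leq k-2$, $E_i \cap E_j \neq \{0\}$ if $p=1$, and $F_i \cap F_j \neq \{0\}$ if $p=k-1$. With at least three removable sites, these intersections connect all the non-zero spaces $E_i,F_i$. By Lemma~\ref{lem:merge}, $\mathfrak{h}$ projects onto $\so(V_p(S))$ for every $p$.

To separate the sectors, let $\mathfrak{a}_j$, $1 \leq j \leq k-2$, be the ideal of elements of $\mathfrak{h}$ that vanish outside the sectors $j$ and $j+1$. Its projection to either sector is an ideal containing the generator of a plane rotation, and is therefore the full orthogonal algebra. Hence, $\so(V_p(S)) = [\mathfrak{a}_{p-1},\mathfrak{a}_p] \subseteq \mathfrak{h}$ for $2 \leq p \leq k-2$. The ideals $\mathfrak{a}_1$ and $\mathfrak{a}_{k-2}$ then give the two remaining sectors, which completes the induction.

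Finally, in a compact connected semisimple Lie group, the pairs that generate a dense subgroup form a non-empty open set \cite{field99}. For $S \in \{S_1,S_2,S_3\}$, we can thus find two words in $\Gamma_S$ that form such a pair. The words and the spaces $V_p(S)$ depend continuously on $\alpha$, so density persists for all nearby values of $\alpha$.
\end{proof}

From now on, we fix a circuit $r$ as in \eqref{eq:r} whose coefficient $\alpha$ lies in this interval.

\subsection{Sectors of small charge}

In this subsection, efficiency refers to words in $\Gamma_S$. Their length as circuits is larger by at most a constant factor.

\begin{lemma}
\label{lem:one}
The group $\SO(V_1(S_1))$ is efficient on $V_1(S_1)$.
\end{lemma}
\begin{proof}
We work in the sector $1$. Its basis consists of the strings $a_1,\ldots,a_6$ and $b_1,\ldots,b_4$ whose single one lies on the corresponding $A$-site or $B$-site. Put $\sigma := 2\alpha\beta>0$ and $\tau := 1-2\alpha^2>0$, so that $\sigma^2+\tau^2=1$. The gate $r_{ij}$ on the $i$-th $A$-site and the $j$-th $B$-site acts by
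\[
a_i \mapsto \tau a_i - \sigma b_j, \qquad b_j \mapsto -\sigma a_i - \tau b_j,
\]
and fixes the other basis vectors. The word $w := r_{22}\,r_{44}\,r_{42}\,r_{51}\,r_{13}\,r_{11}$ satisfies
\[
wb_1 = \sigma\tau(a_5-a_1) + \tau^2b_1 + \sigma^2b_3, \qquad wb_2 = \sigma\tau(a_2-a_4) + \tau^2b_2 + \sigma^2b_4.
\]
The gate $\SWAP$ on the first two $B$-sites is the reflection in $(b_1-b_2)/\sqrt{2}$. Its conjugate by $w$, which we call $x_0$, is thus the reflection in the unit vector
\[
u = \frac{b-\sigma\tau a}{\sqrt{2}}, \qquad a := a_1+a_2-a_4-a_5, \qquad b := \tau^2(b_1-b_2)+\sigma^2(b_3-b_4).
\]
Let $R$ be the cyclic shift of the six $A$-sites. Then, $Rb=b$ and $R^2a = Ra-a$. Hence, $R$ and $x_0$ preserve the three-dimensional space $E := \operatorname{span}\{a,Ra,b\}$. For a suitable orientation of $E$, the shift $R$ acts on it as the rotation by $\pi/3$ about $e := b/\Vert b \Vert$.

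Following \cite{grover05}, we define
\[
x_{j+1} := x_jRx_j^{-1}Rx_j, \qquad s_j := [x_j,R] \in \Gamma_{S_1},
\]
so that $\vert s_j \vert = O(3^j)$. On $E^\perp$, every $x_j$ is a power of $R$, and $s_j$ is the identity. On $E$, every $-x_j$ is a rotation. Let $R_y$ denote the rotation by $\pi/3$ about a unit vector $y \in E$, and put $y_j := -x_je$. Then, $x_jRx_j^{-1} = R_{y_j}$ on $E$, and $y_{j+1} = R_{y_j}R_ey_j$. For $y=y_j$ and $t := \langle y,e \rangle$, Rodrigues' formula gives
\begin{align*}
\langle y_{j+1},e \rangle = \langle R_ey, R_y^{-1}e \rangle &= \tfrac14 \big\langle y+te+\sqrt{3}\, e \times y, \ e+ty+\sqrt{3}\, e \times y \big\rangle \\
&= \tfrac14 \big(3t+t^3+3(1-t^2)\big) = 1-\tfrac14(1-t)^3.
\end{align*}
Thus, $p_j := (1-\langle y_j,e \rangle)/2$ satisfies $p_{j+1}=p_j^3$, with $p_0 = 2\sigma^2\tau^2 \in (0,1/2]$. It follows that
\[
\Vert s_j-I \Vert = \Vert R_{y_j}-R_e \Vert \asymp \Vert y_j-e \Vert = 2p_0^{3^j/2}.
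\]
Since $s_j$ fixes $z_1(S_1)$, this is also its distance from the identity on $V_1(S_1)$. Lemmas~\ref{lem:dense} and~\ref{lem:zigzag} complete the proof.
\end{proof}

\begin{lemma}
\label{lem:three}
For $1 \leq p \leq q \leq 3$, the group $\SO(V_p(S_q))$ is efficient on $V_p(S_q)$.
\end{lemma}
\begin{proof}
The case $q=1$ is Lemma~\ref{lem:one}. Assume the statement for some $q \in \{1,2\}$. Write $S_{q+1} = S \cup S'$, where $S,S'$ are copies of $S_q$ with common site $0$, and let $1$ be another site of $S'$. Let $e_0,e_1$ be the strings on $S'$ whose single one lies at these sites, and put $X := e_1e_0^*-e_0e_1^* \in \so(\operatorname{span}\{e_0,e_1\})$. We choose the site $1$ of the same type as the site $0$, and we denote by $X' \in \so(V_1(S'))$ the compression of $X$ to $V_1(S')$. The operator $X'$ is extended by zero to the rest of $\cH_{S'}$. The projections of $e_0$ and $e_1$ to $V_1(S')$ are linearly independent, so $y := X'e_0 \neq 0$. By antisymmetry, $y \perp e_0$.

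Fix a string $b$ of charge $q+1$ on $S$ that has a one at the site $0$. Since $b$ is not a multiple of $z_{q+1}(S)$, some element of $\SO(V_{q+1}(S))$ moves it. Let $\delta := e^{-N}$. By the induction hypothesis and Lemmas~\ref{lem:dense} and~\ref{lem:product}, there exist words $w_1 \in \Gamma_S$ and $w_2 \in \Gamma_{S'}$ of length $O(N^c)$ with the following properties.
\begin{enumerate}
\item We have $w_1 = I+O(\delta^2)$ on the sectors $0,\ldots,q$ of $S$, and $\langle w_1b,b \rangle \leq 1-\kappa$ for a constant $\kappa>0$.
\item We have $w_2 = e^{\delta X'}+O(\delta^2)$ on the sectors $0,\ldots,q$ of $S'$.
\end{enumerate}
On each sector $1 \leq p \leq q$ of $S_{q+1}$, we have $\Vert w_2-I \Vert \asymp \delta$ for large $N$, as one sees by placing $p-1$ ones outside $S'$. Lemma~\ref{lem:zigzag} therefore applies to these sectors.

Now, consider the sector $q+1$ of $S_{q+1}$. Let $P_1$ and $P_2$ project onto the strings whose ones all lie in $S$ and in $S'$, respectively. Since $q+1 \geq 2$, we have $P_1P_2=0$. Moreover, $w_i$ commutes with $P_i$. Hence, the unitaries $Z_i := w_iP_i+I-P_i$ commute with each other, and
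\[
w_1 = Z_1+O(\delta^2), \qquad w_2 = Z_2e^{\delta X'}+O(\delta^2).
\]
This implies
\begin{equation}
\label{eq:double}
w_1w_2-w_2w_1 = \delta Z_2(Z_1X'-X'Z_1)+O(\delta^2).
\end{equation}
Extend $b$ by zeros. On $\rg(P_1)$, the operator $X'$ annihilates the strings with a zero at the site $0$, and in all other strings it replaces the factor $e_0$ by $y$. As $y \perp e_0$, we obtain $P_1X'b=0$, so that $Z_1X'b=X'b$. We also obtain $\langle X'Z_1b,X'b \rangle = \Vert y \Vert^2 \langle w_1b,b \rangle$. Therefore,
\[
\big\langle (Z_1X'-X'Z_1)b, X'b \big\rangle = \Vert y \Vert^2 \big(1-\langle w_1b,b \rangle\big) \geq \kappa \Vert y \Vert^2.
\]
By \eqref{eq:double}, we have $\Vert [w_1,w_2]-I \Vert \asymp \delta$ on the sector $q+1$ for large $N$, and Lemma~\ref{lem:zigzag} applies again.
\end{proof}

\subsection{Circuits with a catalyst}

We split $S_3$ into a set $D$ of three sites and a register $R$ of $34$ sites. Let $\Omega \in \cH_R$ be the string of zeros, which we call the \emph{catalyst}. From now on, $\Gamma$ is the group of all circuits on the qubits under consideration.

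\begin{proposition}
\label{prop:catalyst}
Let $G := \SU(\cH_D \otimes \Omega) \times \SU(\cH_D \otimes \Omega^\perp)$ act on $\cH_D \otimes \cH_R$. For every $\kappa>0$, there exists $C$ such that, for all $(g,z) \in G$ and all $N$, there is $z'$ with
\[
(g,z') \in \cR(C,N), \qquad \Vert z'-z \Vert \leq \kappa.
\]
Moreover, for every fixed set $D'$ of at least three qubits disjoint from $R$, the group $\SU(\cH_{D'} \otimes \Omega)$ is efficient on $\cH_{D'} \otimes \Omega$, using circuits on $D' \cup R$.
\end{proposition}
\begin{proof}
We verify the assumptions of Lemma~\ref{lem:product}, with $\mathcal{I}$ consisting of the first factor. Write $V_p := V_p(S_3)$, and let $X$ generate the rotations of the plane $V_1(D) \otimes \Omega \subseteq V_1$. By Lemmas~\ref{lem:three} and~\ref{lem:product}, words of length $O(N^c)$ approximate within $O(e^{-N})$ elements $x \in G_{S_3}$ with
\[
x_1 = e^{tX}, \qquad x_2 = I, \qquad x_3 = I,
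\]
where $t$ is arbitrary and the components $x_p$, $p \geq 4$, are prescribed to any fixed accuracy. The space $\cH_D \otimes \Omega$ involves only charges at most three. Hence, such an $x$ belongs to $G$ and has first component $e^{tX}$. This provides the required one-parameter group. Taking $t=0$ also shows that $\SO(V_p) \subseteq G_*$ for $4 \leq p \leq 36$. In addition, $\SU(\cH_D) \otimes I \subseteq G_*$ by universality.

To prove $G_*=G$, it thus suffices to show that the Lie algebra $\mathfrak{h}$ of $G_*$ contains $\su(\cH_D \otimes \Omega^\perp)$. Choose unit vectors $\xi \in \vert 111 \rangle \otimes V_1(R)$ and $\zeta \in \vert 011 \rangle \otimes V_2(R)$. By \eqref{eq:slice}, both lie in $V_4$, so $\xi\zeta^*-\zeta\xi^* \in \mathfrak{h}$. Conjugation by diagonal elements of $\SU(\cH_D)$ changes the relative phase of $\xi$ and $\zeta$ arbitrarily. Hence, $\su(\operatorname{span}_\mathbb{C}\{\xi,\zeta\}) \subseteq \mathfrak{h}$.

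Let $E \subseteq \cH_D \otimes \Omega^\perp$ be a maximal complex subspace that contains $\xi,\zeta$ and satisfies $\su(E) \subseteq \mathfrak{h}$. If $g \in G_*$ fixes a non-zero vector of $E$, then $gE=E$ by Lemma~\ref{lem:merge} and maximality. This applies to the stabilizers of $\vert 111 \rangle$ and $\vert 011 \rangle$ in $\SU(\cH_D)$, which together generate $\SU(\cH_D)$. Thus, $E = \cH_D \otimes E'$ for some $E' \subseteq \Omega^\perp$. Since $\dim(E)>2$, it also applies to every plane rotation in $\SO(V_p)$, $p \geq 4$. The complexification of $V_p$ is irreducible under $\SO(V_p)$, so $E$ either contains $V_p$ or is orthogonal to it. In particular, $V_4 \subseteq E$.

Suppose that $V_p \subseteq E$, where $4 \leq p \leq 36$. For any string of charge $p$, there is another one that differs from it on $D$, and a linear combination of the two with non-zero coefficients lies in $V_p$. Since $E = \cH_D \otimes E'$, it follows that $E'$ contains every string on $R$ whose charge lies between $p-3$ and $p$. If $p<36$, then $E$ consequently contains a string of charge $p+1$. This string is not orthogonal to $V_{p+1}$, whence $V_{p+1} \subseteq E$. By induction, $E'$ contains all strings of positive charge, that is, $E' = \Omega^\perp$.

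Lemma~\ref{lem:product} now gives the first claim. For the second, we write an element of $\SU(\cH_{D'})$ as a bounded product of gates from $\SU(8)$, apply the first claim to each of them with the same register $R$, and use \eqref{eq:closed}.
\end{proof}

\section{Solovay--Kitaev theorem without a catalyst}
\label{sec:sk}

In this section, we pass from circuits that are accurate on one subspace to circuits that are accurate in operator norm. We use a set $D$ of three qubits and $J := 3 \cdot 2^{34}$ copies $R_1,\ldots,R_J$ of the register $R$. The total number of qubits is
\[
n_0 := 3+34J < 2^{41}.
\]

\subsection{Control of a large subspace}

Let $\Pi_i$ be the projection onto the states in which $R_i$ holds the catalyst $\Omega$. For $T \subseteq \{1,\ldots,J\}$, we define
\[
P_T := \prod_{i \in T} \Pi_i \prod_{i \notin T} (I-\Pi_i), \qquad E_T := \rg(P_T).
\]
The state space is the orthogonal sum of the spaces $E_T$. Only on $E_\emptyset$ is no catalyst available.

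\begin{lemma}
\label{lem:cells}
Let $G := \prod_T \SU(E_T)$. For every $\kappa>0$, there exists $C$ such that, for all $g \in G$ and all $N$, some $x \in \cR(C,N)$ satisfies $x_T=g_T$ for all $T \neq \emptyset$ and $\Vert x_\emptyset-g_\emptyset \Vert \leq \kappa$.
\end{lemma}
\begin{proof}
We apply Proposition~\ref{prop:catalyst} to each $D \cup R_i$. The resulting operators $(g,z')$ preserve every $E_T$ and belong to $G$. If $i \in T$, they act on $E_T$ by an arbitrarily prescribed element of $\SU(\cH_D)$. This gives the one-parameter groups required in Lemma~\ref{lem:product} for all $T \neq \emptyset$.

It remains to prove $G_*=G$. By Proposition~\ref{prop:catalyst}, the Lie algebra $\mathfrak{h}$ of $G_*$ contains, for each $i$, both $\su(\cH_D)\Pi_i$ and the algebra $\su(\cH_D \otimes \Omega^\perp)$ acting on $D \cup R_i$. The latter contains $\su(\cH_D)(I-\Pi_i)$. Since $\su(\cH_D)$ is perfect, iterated brackets give $\su(\cH_D)P_T \subseteq \mathfrak{h}$ for every $T$.

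Moreover, for all non-zero Hilbert spaces $F,F'$, the algebras $\su(\cH_D \otimes F)$ and $\su(\cH_D \otimes F')$ generate $\su(\cH_D \otimes F \otimes F')$. Indeed, after complexification, their brackets span $\mathfrak{sl}(\cH_D) \otimes \operatorname{End}(F \otimes F')$, and brackets within this space supply $I \otimes \mathfrak{sl}(F \otimes F')$. Applying this to the registers outside $T$ shows that $\mathfrak{h}$ projects onto $\su(E_T)$. Thus, $\mathfrak{h} \cap \su(E_T)$ is a non-zero ideal of $\su(E_T)$ and equals $\su(E_T)$.
\end{proof}

In order to mix the spaces $E_T$, we give up those with $\vert T \vert = 1$. Let
\[
P := \sum_{\vert T \vert \leq 1} P_T, \qquad Q := I-P.
\]
With $\mu := 2^{-34}$, we have $2^{-n_0}\rank(P) = (1-\mu)^J+J\mu(1-\mu)^{J-1} < 5e^{-3} < 1/3$. Hence,
\begin{equation}
\label{eq:rank}
\rank(Q) \geq 2\rank(P).
\end{equation}

\begin{lemma}
\label{lem:large}
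The group $\SU(\rg(Q))$ is efficient on $\rg(Q)$.
\end{lemma}
\begin{proof}
Let $\vert T \vert \geq 2$, $g \in \SU(E_T)$, and $\delta := e^{-N}$. By Lemma~\ref{lem:cells}, there is a circuit $t$ of length $O(N^c)$ with
\[
t = gz+O(\delta) \qquad \text{for some } z \in \SU(E_\emptyset).
\]
In particular, $\SU(E_T)$ is efficient on $\rg(Q)$.

Now, let $i \in T$ and $j \notin T$. Let $y \in \SU(\cH_{R_j})$ be a rotation by $\pi/2$ in a plane containing $\Omega$. Then,
\begin{equation}
\label{eq:bridge}
E_{T \cup \{j\}} \subseteq yE_T \subseteq E_T \oplus E_{T \cup \{j\}}, \qquad yE_T \cap E_T \neq \{0\}.
\end{equation}
By the second part of Proposition~\ref{prop:catalyst}, there is a circuit $w$ on $D \cup R_j \cup R_i$ of length $O(N^c)$ with $w\Pi_i = y\Pi_i+O(\delta)$. Since $g-I = \Pi_i(g-I)\Pi_i$, it follows that
\[
wgw^{-1} = ygy^{-1}+O(\delta).
\]
The circuit $w$ commutes with $\Pi_l$ for $l \notin \{i,j\}$, and it commutes with $\Pi_i$ up to $O(\delta)$. Thus, it maps $E_\emptyset$ into $E_\emptyset \oplus E_{\{j\}}$ up to $O(\delta)$, that is, $\Vert QwP_\emptyset \Vert = O(\delta)$. This gives $wzw^{-1}Q = Q+O(\delta)$ and therefore
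\[
wtw^{-1}Q = ygy^{-1}Q+O(\delta).
\]
Hence, $\SU(yE_T)$ is also efficient on $\rg(Q)$. By \eqref{eq:bridge} and Lemma~\ref{lem:merge}, the groups $\SU(E_T)$ and $\SU(yE_T)$, taken over all these choices, generate $G := \SU(\rg(Q))$. Thus, $G_*=G$, and Lemma~\ref{lem:product} with a single factor completes the proof.
\end{proof}

\subsection{Moving the remaining subspace}

The circuits of Lemma~\ref{lem:large} almost preserve $\rg(P)$, but we cannot prescribe their action on it. The next lemma does not depend on this action.

\begin{lemma}
\label{lem:move}
For every $N$, there is a circuit $F$ of length $O(N^c)$ with $\Vert PFP \Vert \leq e^{-N}$.
\end{lemma}
\begin{proof}
We construct circuits $F_j$ with $\Vert PF_jP \Vert \leq \frac12 e^{-2^j}$. The circuit $F_0$ exists by \eqref{eq:rank} and universality.

Given $F_j$, the ranges of $QF_jP$ and $QF_j^*P$ are subspaces of $\rg(Q)$ of dimension at most $\rank(P)$. By \eqref{eq:rank}, some $W \in \SU(\rg(Q))$ maps the first into the orthogonal complement of the second. This means that
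\[
PF_jWQF_jP = 0.
\]
Put $\delta := \frac18 e^{-2^{j+1}}$. By Lemma~\ref{lem:large}, there is a circuit $w$ of length $O(2^{cj})$ with $\Vert (w-W)Q \Vert \leq \delta$. Then, $\Vert (w^{-1}-W^{-1})Q \Vert \leq \delta$ as well, so that $\Vert QwP \Vert \leq \delta$. For $F_{j+1} := F_jwF_j$, we have
\[
PF_{j+1}P = (PF_jP)\,w\,(PF_jP) + PF_j(QwP)F_jP + PF_j(w-W)QF_jP,
\]
and hence
\[
\Vert PF_{j+1}P \Vert \leq \Vert PF_jP \Vert^2+2\delta \leq \tfrac12 e^{-2^{j+1}}.
\]
The lengths satisfy $\vert F_{j+1} \vert \leq 2\vert F_j \vert+O(2^{cj})$. Since $c>1$, this gives $\vert F_j \vert = O(2^{cj})$, and it remains to take $j = \lceil \log_2(N) \rceil$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
Let $\mathbb{A}$ be a universal gate set and let $c>1$. There exists $C>0$, depending only on $\mathbb{A}$ and $c$, with the following property. Let $n \geq n_0$, let $U \in \SU(2^n)$ be a product of $M \geq 1$ arbitrary two-qubit gates from $\SU(4)$, and let $\varepsilon \in (0,1/2]$. Then, there is a circuit $w$ over $\mathbb{A}$ on the same $n$ qubits such that
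\[
\Vert w-U \Vert \leq \varepsilon \qquad \text{and} \qquad \vert w \vert \leq CM\log(M/\varepsilon)^c.
\]
If the entries of the gates in $\mathbb{A}$ and of the $M$ given gates can be computed to $k$ bits in time polynomial in $k$, then $w$ can be computed in time polynomial in $n$, $M$, and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
We first show that $\SU(2^{n_0})$ is efficient on the whole space, still allowing $\SWAP$ gates. Let $\delta := e^{-N}$ with $N$ large. All circuits in this step have length $O(N^c)$.

By Lemma~\ref{lem:cells}, there are a circuit $u$ and some $z \in \SU(E_\emptyset)$ with $u = z+O(\delta^2)$ and $\Vert z-I \Vert \geq 3/2$. By Lemma~\ref{lem:move}, there is a circuit $F$ with $\Vert PFP \Vert \leq \delta^2$. Since $z-I = P(z-I)P$, the circuit $w_1 := FuF^{-1}$ satisfies
\[
w_1 = I+Y+O(\delta^2), \qquad Y := QF(z-I)F^{-1}Q.
\]
Here, $1 \leq \Vert Y \Vert \leq 2$ and $\rank(Y) \leq \rank(P) < \rank(Q)$. Hence, there are orthonormal vectors $\xi,\zeta \in \rg(Q)$ with $\Vert Y\xi \Vert \geq 1$ and $Y\zeta=0$. For $X := \xi\zeta^*-\zeta\xi^*$, we have $(YX-XY)\zeta = Y\xi$ and thus
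\[
1 \leq \Vert YX-XY \Vert \leq 4.
\]
By Lemma~\ref{lem:large}, there is a circuit $w_2$ with $w_2Q = e^{\delta X}Q+O(\delta^2)$. Passing to inverses and adjoints gives $Qw_2 = Qe^{\delta X}+O(\delta^2)$. Since $Y=QYQ$, we conclude that
\[
w_1w_2-w_2w_1 = \delta(YX-XY)+O(\delta^2).
\]
Therefore, $\Vert [w_1,w_2]-I \Vert \asymp e^{-N}$ on the whole space, and $\SU(2^{n_0})$ is efficient by Lemma~\ref{lem:zigzag}.

Next, we eliminate the $\SWAP$ gates. Fix a circuit $h$ over $\mathbb{A}$ in the open set $\mathcal{O} \subseteq \SU(2^{n_0})$ of Lemma~\ref{lem:gen}(ii). Every target is a product of $C_0$ conjugates of $h^{\pm 1}$, and we approximate the conjugating elements by circuits $v$ of length $O(N^c)$ that may contain $\SWAP$. Each of these can be written as $v=\pi v'$, where $\pi$ permutes the qubits and $v'$ is a circuit over $\mathbb{A}$ with $\vert v' \vert \leq \vert v \vert$. Then,
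\[
vh^{\pm 1}v^{-1} = \pi\big(v'h^{\pm 1}(v')^{-1}\big)\pi^{-1}
\]
is a circuit over $\mathbb{A}$, because conjugation by $\pi$ only relabels the qubits. Hence, every element of $\SU(2^{n_0})$ lies within $e^{-N}$ of a circuit over $\mathbb{A}$ of length $O(N^c)$.

For $n \geq n_0$, we regard each of the $M$ given gates as acting on a set of $n_0$ qubits and approximate it within $\varepsilon/M$. The errors add up to at most $\varepsilon$, which proves the length bound.

It remains to consider the running time for one gate. All matrices in the construction have bounded size. The finite nets, the fixed words, and the constants depend only on $\mathbb{A}$ and $c$ and are stored in advance. The data in \eqref{eq:r} are algebraic over the entries of the gates, and hence efficiently computable. The remaining choices are the conjugators and angles from Lemma~\ref{lem:gen}, the matrix $W$ in Lemma~\ref{lem:move}, and the vectors $\xi,\zeta$ above. All one-parameter groups used can be taken to be plane rotations tensored with an identity, and can be parametrized by a sine and a cosine.

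Each choice therefore amounts to solving a system of polynomial equations and inequalities in bounded variables, whose size and degree are bounded independently of $N$. It suffices to satisfy this system up to a residual $e^{-C'N}$, for a suitable constant $C'$. If we round the coefficients to $O(N)$ bits and relax the relations accordingly, the system remains solvable. Systems in a fixed number of variables can be solved to $O(N)$ bits in time polynomial in $N$ by \cite{renegar92}. Finally, the number of choices satisfies the same recursions as the word length and is $O(N^c)$.
\end{proof}

For $n<n_0$, applying Theorem~\ref{thm:main} to $U \otimes I$ gives a circuit on $n_0$ qubits that is close to $U \otimes I$ in operator norm. The additional qubits need not be initialized and may be entangled with the input.

\section{Approximation rates for Sobolev functions on quantum input spaces}
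\label{sec:rate}

In this section, we return to the setting of \cite{schmocker26}. Fix a universal gate set $\mathbb{A}$ and some $n \geq n_0$, and put $d := 2^n$. Let $\mathcal{A}_n \subseteq \SU(d)$ be any finite symmetric set whose generated group contains all circuits over $\mathbb{A}$. For example, $\mathcal{A}_n$ may consist of the single gates, or of the circuit layers, in which case word length is circuit depth. Let $\mathcal{A}_{n,L}$ be the set of words of length at most $L$, and define
\[
\varepsilon_n(L) := \sup_{U \in \SU(d)} \ \min_{V \in \mathcal{A}_{n,L}} d_{\SU(d)}(U,V),
\]
where $d_{\SU(d)}$ is the geodesic distance. The same notation is used for $\PU(d)$.

\begin{corollary}
\label{cor:cover}
For both $\SU(d)$ and $\PU(d)$, and for every $c>1$, there exist $a,b>0$ such that \eqref{eq:intro} holds for all $L \in \mathbb{N}$.
\end{corollary}
\begin{proof}
Every element of $\SU(d)$ is a bounded product of two-qubit gates, and the geodesic distance is comparable to the operator norm distance. Hence, the upper bound follows from Theorem~\ref{thm:main}. The lower bound follows by comparing volumes, since $\vert \mathcal{A}_{n,L} \vert \leq (\vert \mathcal{A}_n \vert+1)^L$.
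\end{proof}

Now, let $G \in \{\SU(d), \PU(d), \mathbb{S}^{2d-1}, \mathbb{CP}^{d-1}\}$ have real dimension $m$. The approximation $\mathcal{Q}_{K,L}f$ of \cite{schmocker26} evaluates the spectral truncation of $f$ with cutoff $K$ at a circuit approximation of the input. For the two groups, this is a nearest element of $\mathcal{A}_{n,L}$. For the two state spaces, one takes the element of $\mathcal{A}_{n,L}$ nearest to a unitary that prepares the input and applies it to a reference state. By \cite[Theorems~4.1--4.4]{schmocker26}, every $f \in H^s(G)$ satisfies
\begin{equation}
\label{eq:schmocker}
\Vert f-\mathcal{Q}_{K,L}f \Vert_{L^2(G)} \lesssim \left( (1+K)^{-s}+(1+K)^{\frac{m}{2}+1}\varepsilon_n(L) \right) \Vert f \Vert_{H^s(G)},
\end{equation}
with a constant depending on $d$ and $s$.

\begin{corollary}
Let $s>0$ and $c>1$. There exist $a>0$ and cutoffs $K_L$ such that, for all $f \in H^s(G)$ and $L \in \mathbb{N}$,
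\[
\Vert f-\mathcal{Q}_{K_L,L}f \Vert_{L^2(G)} \lesssim \exp\big(-aL^{1/c}\big) \Vert f \Vert_{H^s(G)}.
\]
Conversely, there exists $b>0$ such that every non-constant $f \in C^\infty(G)$ satisfies
\[
\Vert f-\mathcal{Q}_{K,L}f \Vert_{L^2(G)} \geq c_f \exp(-bL)
\]
for some $c_f>0$ and all $K,L$.
\end{corollary}
\begin{proof}
For the upper bound, insert $1+K_L := \lceil \varepsilon_n(L)^{-1/(s+m/2+1)} \rceil$ into \eqref{eq:schmocker} and apply Corollary~\ref{cor:cover}.

For the lower bound, note that $\mathcal{Q}_{K,L}f$ takes at most $M := \vert \mathcal{A}_{n,L} \vert \leq e^{bL}$ values. The real or the imaginary part of $f$ is a coordinate function on some small coordinate box. Within this box, the set on which $f$ lies within distance $t$ of one of $M$ given values has measure $O(Mt)$. If $t$ is a sufficiently small multiple of $1/M$, the error is therefore at least $t$ on half of the box.
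\end{proof}

Thus, for every universal gate set and every $n \geq n_0$, the depth needed in this scheme to approximate the unit ball of $H^s(G)$ within $\varepsilon$ is $\log(1/\varepsilon)^{1+o(1)}$, on each of the four input spaces.

\end{document}
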